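\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{\LARGE\bf On $p$-dominance of singularly perturbed systems:\\
a short proof without decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a singularly perturbed linear time-varying system whose coefficients and their derivatives are bounded. Suppose that, with respect to constant matrices, its reduced model is $p$-dominant and its boundary-layer system is contracting. Ofir, Lorenzetti and Margaliot showed that the full system is then $p$-dominant, in suitable coordinates, for all small~$\e$. Their proof rests on an exact decoupling of the slow and fast variables. We give a proof, adapted from a classical stability argument, that consists of one explicit substitution and one completion of squares. It keeps their matrix and rate, gives an explicit range of~$\e$, and implies the decoupled version. For this matrix, a change of coordinates is necessary whenever the slow variable enters the fast equation. We also prove a corrected version of their theorem for $C^2$ nonlinear systems on a compact, convex, forward invariant product set. There the matrix depends on the state, and can be taken constant after a short transient.
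\end{abstract}

\section{Introduction}\label{sec:intro}

A flow that respects the order defined by a convex cone has restricted long-term behavior. By a theorem of Hirsch~\cite{Hirsch}, if it is strongly monotone then a generic precompact orbit tends to the set of equilibria. Cones of rank~$k$~\cite{FO,KLS} extend this theory to systems that oscillate. These are closed sets, invariant under multiplication by real scalars, in which the largest linear subspaces have dimension~$k$. The basic example is the matrix cone
\[
C_P^-:=\{\zeta\in\R^n:\zeta^\T P\zeta\le0\},
\]
where $P$ is symmetric and non-singular, with $k$ negative eigenvalues.

Invariance of $C_P^-$ can be certified by a differential inequality. Suppose that $\zeta(t)$ is the difference of two solutions, and that $V:=\zeta^\T P\zeta$ satisfies
\begin{equation}\label{eq:dom}
\dot V+2\lambda V\le-\sigma|\zeta|^2
\end{equation}
for some $\lambda\ge0$ and $\sigma>0$. If $\zeta\neq0$ then $e^{2\lambda t}V$ is strictly decreasing. Thus a non-zero difference that starts in $C_P^-$ lies in its interior at all later times, which is strong monotonicity with respect to (w.r.t.)~$C_P^-$.

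R.~A.~Smith~\cite{Smith} used~\eqref{eq:dom} with $k=2$ to obtain a Poincar\'e--Bendixson theorem in~$\R^n$. Sanchez~\cite{Sanchez} and Feng, Wang and Wu~\cite{FWW} treated cones that need not be quadratic. Forni and Sepulchre~\cite{FS} built an interconnection theory on~\eqref{eq:dom}. They write $p$ for the rank and call the property $p$-dominance, and so do we.

For systems with two time scales, Wang and Sontag~\cite{WS} proved generic convergence when the reduced model is strongly monotone, and Niu and Xie~\cite{NX} proved a generic Poincar\'e--Bendixson theorem for cones of rank~$2$. Both works use invariant manifolds.

Ofir, Lorenzetti and Margaliot~\cite{OLM} gave a criterion in terms of matrix inequalities. Their main result~\cite[Thm.~7]{OLM} concerns a linear time-varying (LTV) system with bounded coefficients and bounded derivatives. It states that if the reduced model is $p$-dominant w.r.t.~$P_r$, and the boundary-layer system is contracting w.r.t.~$P_f$, then for small~$\e$ the full system is $p$-dominant w.r.t.\ $\cP:=\diag(P_r,P_f)$, with the rate of the reduced model. Theirs is the only proof that we know of. It invokes Chang's transformation~\cite{Chang}, \cite[Ch.~5]{KKO}, and so depends on the existence and asymptotics of bounded solutions to two matrix differential equations, one of them a Riccati equation. The inequality is established in the transformed coordinates. The statement in~\cite{OLM} does not mention this, but it matters: in the original coordinates the assertion is false whenever the slow variable enters the fast equation (Proposition~\ref{prop:coord}).

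We show that no decoupling is required. It suffices to measure the fast variable from its quasi-steady state. The coupling that remains is bounded, and the fast dissipation, of order~$1/\e$, absorbs it (Theorem~\ref{thm:LTV}). The proof uses no auxiliary theorem. The hypotheses, the matrix and the rate are those of~\cite{OLM}, while the coordinates are explicit and independent of~$\e$. Nothing is lost by this choice of coordinates, because a decoupling transformation and the inequality of~\cite{OLM} can be deduced afterwards (Corollary~\ref{cor:chang}). The nonlinear result~\cite[Thm.~10]{OLM} also fails in the original coordinates. For $C^2$ systems on a compact convex state-space we replace it by Theorem~\ref{thm:NL}, which gives dominance w.r.t.\ a state-dependent matrix at all times, and w.r.t.~$\cP$ after a short transient.

The substitution and the completion of squares are not new. For positive-definite storage functions they form the composite Lyapunov method of Klimushchev and Krasovskii~\cite{KK} and Saberi and Khalil~\cite{SK}; see also~\cite[Ch.~7]{KKO} and~\cite[Ch.~11]{Khalil}. A particularly close statement is that of Ben Rejeb et al.~\cite[Prop.~1]{BMGD}, who treat stable time-invariant systems with the same coordinates, the same quadratic form and a similar bound on~$\e$. Our observation is that this computation never uses the sign of~$P_r$, so it can take the place of the decoupling theorem in~\cite{OLM}.

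Section~\ref{sec:pre} sets up the problem, Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conc} concludes.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm. For symmetric matrices, $\preceq$ is the semidefinite order, and $\In(P)$ lists the numbers of negative, zero and positive eigenvalues of~$P$. The letter $K$ stands for positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, do not depend on $\e$, on~$t$, or on the solutions considered.

\section{Preliminaries}\label{sec:pre}

\subsection{$p$-Dominance}
Let $P$ be a constant symmetric matrix with $\In(P)=(p,0,n-p)$. Consider an LTV system with state $w\in\R^n$, and coordinates $\zeta=S(t)w$, where $S$ is $C^1$ and both $S$ and $S^{-1}$ are bounded. The system is \emph{$p$-dominant w.r.t.~$P$ with rate~$\lambda$ in the coordinates~$\zeta$} if~\eqref{eq:dom} holds along all solutions, for some $\sigma>0$. If $\dot\zeta=M(t)\zeta$, this is equivalent to
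\begin{equation}\label{eq:LMI}
PM(t)+M^\T(t)P\preceq-2\lambda P-\sigma I\quad\text{for all }t\ge0.
\end{equation}

\subsection{Singularly Perturbed LTV Systems}
We study the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=A(t)x+B(t)z,\\
\e\dot z&=C(t)x+D(t)z,
\end{aligned}
\end{equation}
with $x\in\R^{n_r}$, $z\in\R^{n_f}$, $t\geq0$ and $\e>0$, and we put $n:=n_r+n_f$.

\begin{Assumption}\label{ass:LTV}
The functions $A,B,C,D$ are $C^1$ on $[0,\infty)$, and they and their derivatives are bounded.
\end{Assumption}

When $D$ is invertible, let
\[
L_0:=D^{-1}C,\qquad A_0:=A-BL_0.
\]
The reduced model is $\dot x=A_0x$, and the boundary-layer system is $\e\dot z=Dz$.

For any $C^1$ matrix function~$L$, substituting $y=z+Lx$ in~\eqref{eq:sys} gives
\begin{equation}\label{eq:subs}
\begin{aligned}
\dot x&=(A-BL)x+By,\\
\dot y&=R_Lx+(\e^{-1}D+LB)y,
\end{aligned}
\end{equation}
where
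\[
R_L:=\e^{-1}(C-DL)+\dot L+L(A-BL).
\]
Chang's transformation solves the Riccati equation $R_L=0$, and then solves a second equation to remove the term~$By$. We simply take $L=L_0$, which cancels the $\e^{-1}$ term of~$R_L$.

\section{Main results}\label{sec:main}

\subsection{$p$-Dominance in the LTV Case}

\begin{Theorem}\label{thm:LTV}
Let Assumption~\ref{ass:LTV} hold. Let $P_r,P_f$ be constant symmetric matrices with $\In(P_r)=(p,0,n_r-p)$ and $P_f\succ0$, and let $\lambda_r,\lambda_f\ge0$ and $\sigma_r,\sigma_f>0$ be such that
\begin{subequations}\label{eq:hyp}
\begin{align}
P_rA_0+A_0^\T P_r&\preceq-2\lambda_rP_r-\sigma_rI,\label{eq:slow}\\
P_fD+D^\T P_f&\preceq-2\lambda_fP_f-\sigma_fI\label{eq:fast}
\end{align}
\end{subequations}
for all $t\ge0$. Fix $\sigma\in(0,\sigma_r)$. Then there is an $\e^*>0$, given by~\eqref{eq:estar} below, such that for all $\e\in(0,\e^*)$ the system~\eqref{eq:sys} is $p$-dominant w.r.t.\ $\cP=\diag(P_r,P_f)$ with rate~$\lambda_r$ in the coordinates $x$ and $y:=z+L_0x$. Specifically, $V:=x^\T P_rx+y^\T P_fy$ satisfies
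\begin{equation}\label{eq:goal}
\dot V+2\lambda_rV\le-\sigma(|x|^2+|y|^2).
\end{equation}
\end{Theorem}

\begin{proof}
By~\eqref{eq:fast}, $\sigma_f|y|^2\le-2y^\T P_fDy\le2\|P_f\||y||Dy|$ for all~$y$, so $D^{-1}$ exists and is bounded. Hence $L_0$, $A_0$ and $\dot L_0=D^{-1}(\dot C-\dot DL_0)$ are bounded, and
\begin{align*}
a&:=\sup_{t\ge0}\|B^\T P_r+P_f(\dot L_0+L_0A_0)\|,\\
b&:=\sup_{t\ge0}\|P_f(L_0B+\lambda_rI)\|
\end{align*}
are finite. With $L=L_0$, Eq.~\eqref{eq:subs} reads
\begin{equation}\label{eq:xy}
\begin{aligned}
\dot x&=A_0x+By,\\
\dot y&=(\dot L_0+L_0A_0)x+(\e^{-1}D+L_0B)y.
\end{aligned}
\end{equation}
Differentiating $V$ and using~\eqref{eq:hyp} gives
\begin{equation}\label{eq:key}
\dot V+2\lambda_rV\le-\sigma_r|x|^2+2a|x||y|-\Big(\frac{\sigma_f}{\e}-2b\Big)|y|^2.
\end{equation}
Since $2a|x||y|\le(\sigma_r-\sigma)|x|^2+a^2|y|^2/(\sigma_r-\sigma)$, this implies~\eqref{eq:goal} for all $\e$ smaller than
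\begin{equation}\label{eq:estar}
\e^*:=\frac{\sigma_f}{\sigma+2b+a^2/(\sigma_r-\sigma)}.
\end{equation}
Finally, $\In(\cP)=(p,0,n-p)$.
\end{proof}

In terms of $(x,z)$, the form $V$ has the matrix
\[
Q(t):=\begin{bmatrix}P_r+L_0^\T P_fL_0&L_0^\T P_f\\ P_fL_0&P_f\end{bmatrix},
\]
which is congruent to~$\cP$ and does not depend on~$\e$. By~\eqref{eq:goal}, a non-zero solution that belongs to the rank~$p$ cone $C^-_{Q(s)}$ at time~$s$ belongs to the interior of $C^-_{Q(t)}$ for all $t>s$.

\begin{Remark}\label{rem:weak}
The proof uses less than Assumption~\ref{ass:LTV}. It is enough that $A,B,C,D$ are continuous and bounded, and that $L_0$ is $C^1$ with a bounded derivative.
\end{Remark}

\begin{Corollary}\label{cor:LTI}
In the setting of Theorem~\ref{thm:LTV} or Remark~\ref{rem:weak}, suppose that $L_0$ is constant, as it is for a time-invariant system. Then for all $\e\in(0,\e^*)$ the system~\eqref{eq:sys} is $p$-dominant w.r.t.\ the constant matrix~$Q$ with rate~$\lambda_r$ in the original coordinates.
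\end{Corollary}

This is~\eqref{eq:goal} combined with $|(x,z)|\le(1+\|L_0\|)\,|(x,y)|$.

\subsection{The Choice of Coordinates}
The proof of the main theorem is complete. We now compare its conclusion with the two possible readings of~\cite[Thm.~7]{OLM}. The first is the literal one, in the coordinates $(x,z)$. Theorem~\ref{thm:LTV} covers every case in which this reading is true.

\begin{Proposition}\label{prop:coord}
Under the hypotheses of Theorem~\ref{thm:LTV}, the system~\eqref{eq:sys} is $p$-dominant w.r.t.~$\cP$ with rate~$\lambda_r$ in the coordinates $(x,z)$, for all small~$\e$, if and only if $C\equiv0$.
\end{Proposition}

\begin{proof}
If $C\equiv0$ then $y=z$, and Theorem~\ref{thm:LTV} applies. Conversely, fix $t,x,z$, multiply~\eqref{eq:dom} by~$\e$, and let $\e\to0$. This gives $z^\T P_f(Cx+Dz)\le0$. As $x$ is arbitrary, $z^\T P_fC=0$ for every~$z$, so $C=0$.
\end{proof}

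\begin{Example}\label{ex:counter}
Even the invariance of $C_\cP^-$ may fail in the coordinates $(x,z)$. The system $\dot x=-x$, $\e\dot z=2x-z$ satisfies~\eqref{eq:hyp} with $P_r=-1$, $P_f=1$, $\lambda_f=0$ and $\lambda_r=\sigma_r=\sigma_f=2$. At the point $(1,1)\in C_\cP^-$, the function $z^2-x^2$ vanishes and has derivative $2+2/\e$. Thus this solution leaves the cone for every $\e>0$.

Nor can one always replace $\cP$ by another constant matrix and keep the rate. Let $\ell(t):=2\cos t$, $A=1-\ell^2$, $B=C=-\ell$ and $D=-1$. Then $A_0=1$, and~\eqref{eq:hyp} holds with $P_r=-1$, $P_f=1$ and $\lambda_r=\lambda_f=0$, so $p=1$. The average of the system matrices at $t=0$ and $t=\pi$ is the Hurwitz matrix $\diag(-3,-1/\e)$. Hence a constant~$P$ that satisfies~\eqref{eq:LMI} with $\lambda=0$ in the coordinates $(x,z)$ must be positive-definite. The same effect underlies the known failure of model reduction under fast switching; see~\cite{CHMS}.
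\end{Example}

The second reading is the inequality in decoupled coordinates, which is what the proof in~\cite{OLM} establishes, with $\sigma=\min\{\sigma_r,\sigma_f\}/2$. We deduce it from Theorem~\ref{thm:LTV}, together with the existence of such coordinates.

\begin{Corollary}\label{cor:chang}
Let the hypotheses of Theorem~\ref{thm:LTV} hold, and fix $\sigma\in(0,\sigma_r)$.
\begin{enumerate}
\item[(i)] If $L_\e\to L_0$ uniformly on $[0,\infty)$ as $\e\to0$, then
\[
\mathcal A_\e:=\diag(A-BL_\e,\ \e^{-1}D+L_\e B)
\]
satisfies $\cP\mathcal A_\e+\mathcal A_\e^\T\cP\preceq-2\lambda_r\cP-\sigma I$ for all small~$\e$ and all $t\ge0$.
\item[(ii)] For small~$\e$ there are $C^1$ functions $L_\e,H_\e$, with $L_\e\to L_0$ uniformly and $H_\e=O(1)$, such that $\mathcal A_\e$ is the matrix of~\eqref{eq:sys} in the coordinates $(\xi,\eta)$, where $\eta:=z+L_\e x$ and $\xi:=x-\e H_\e\eta$.
\end{enumerate}
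\end{Corollary}

\begin{proof}
(i) Apply Theorem~\ref{thm:LTV} with some $\sigma'\in(\sigma,\sigma_r)$, and keep only the diagonal blocks of the resulting inequality~\eqref{eq:LMI}. The diagonal blocks of~\eqref{eq:xy} differ from those of $\mathcal A_\e$ by terms that tend to zero uniformly, and the margin $\sigma'-\sigma$ absorbs these.

(ii) For any $\delta>0$, condition~\eqref{eq:slow} also holds with $-\delta^2I$, $1+\sup_t\|A_0\|$ and $2\delta^2$ in place of $P_r$, $\lambda_r$ and $\sigma_r$. By Theorem~\ref{thm:LTV}, once $\e$ is small, every non-zero solution with $y(0)=0$ satisfies $y^\T P_fy<\delta^2|x|^2$ for all $t\geq0$. In particular, $x(t)\ne0$. These solutions therefore form a graph $z=-L_\e(t)x$ over $\R^{n_r}$, with $L_\e$ of class $C^1$ and $\|L_\e-L_0\|\le\delta\|P_f^{-1}\|^{1/2}$. The graph does not depend on~$\delta$, so $L_\e\to L_0$ uniformly. It is invariant, so $R_{L_\e}=0$ in~\eqref{eq:subs}.

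Let $A_s,A_f$ be the two blocks of $\mathcal A_\e$, and let $\Phi_s,\Phi_f$ be their transition matrices. For $\tau\ge t$ and small~$\e$ we have $\|\Phi_s(t,\tau)\|\le e^{K(\tau-t)}$ and, by~\eqref{eq:fast}, $\|\Phi_f(\tau,t)\|\le Ke^{-(\tau-t)/(K\e)}$. Thus
\[
H_\e(t):=-\frac1\e\int_t^\infty\Phi_s(t,\tau)B(\tau)\Phi_f(\tau,t)\,d\tau
\]
is $O(1)$, and $\e\dot H_\e=B+\e A_sH_\e-\e H_\e A_f$. Together with $\dot x=A_sx+B\eta$ and $\dot\eta=A_f\eta$, this gives $\dot\xi=A_s\xi$.
\end{proof}

\subsection{$p$-Dominance in the Nonlinear Case}
We turn to the system
\begin{equation}\label{eq:NL}
\dot x=f(x,z),\qquad\e\dot z=g(x,z).
\end{equation}
Now $A,B$ [$C,D$] denote the Jacobians of $f$ [$g$] w.r.t.\ $x$ and~$z$. These, and $L_0$ and $A_0$, are functions of $w:=(x,z)$.

\begin{Assumption}\label{ass:NL}
The maps $f,g$ are $C^2$. The set $\Omega=\Omega_x\times\Omega_z$ is compact, convex, and forward invariant for every $\e>0$. There is a $C^2$ map~$h$, defined near~$\Omega_x$, with $g(x,h(x))=0$ and $h(\Omega_x)\subseteq\Omega_z$.
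\end{Assumption}

This is the setting of~\cite{OLM}, with $h$ specified as the root that lies in~$\Omega_z$.\footnote{Such a root exists when~\eqref{eq:fast} holds on~$\Omega$. Letting $\e\to0$ in the time $\tau=t/\e$ shows that $\Omega_z$ is forward invariant for $dz/d\tau=g(x,z)$, for each frozen $x\in\Omega_x$. This flow is contracting, so it has a unique equilibrium in~$\Omega_z$, which is $C^2$ in~$x$ by the implicit function theorem.} The first system in Example~\ref{ex:counter}, on $\Omega=[-1,1]\times[-2,2]$, shows that~\cite[Thm.~10]{OLM} is false in the coordinates $(x,z)$. One also cannot just apply the linear theorem to the difference of two solutions. Along a trajectory $\dot L_0$ may be of order~$1/\e$, and~\eqref{eq:slow} is not linear in the Jacobian, so it need not survive averaging. However, the argument for Theorem~\ref{thm:LTV} can be run directly.

Given two solutions $w=(x,z)$ and $\tilde w=(\tilde x,\tilde z)$ in~$\Omega$, let
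\begin{gather*}
y:=z-h(x),\qquad\tilde y:=\tilde z-h(\tilde x),\qquad q:=y^\T P_fy,\\
u:=x-\tilde x,\qquad v:=y-\tilde y,\qquad\zeta:=(u,v).
\end{gather*}

\begin{Theorem}\label{thm:NL}
Let Assumption~\ref{ass:NL} hold, and let $P_r,P_f,\lambda_r,\lambda_f,\sigma_r,\sigma_f$ be as in Theorem~\ref{thm:LTV}, with~\eqref{eq:fast} holding on~$\Omega$ and~\eqref{eq:slow} holding at the points $(x,h(x))$, $x\in\Omega_x$. Fix $\sigma\in(0,\sigma_r)$. Then there are $\gamma,\kappa,\mu,\e^*>0$ such that the following hold for all $\e\in(0,\e^*)$ and all pairs of solutions in~$\Omega$.
\begin{enumerate}
\item[(i)] The matrix $\cP(w):=\diag(P_r+\kappa qI,\gamma P_f)$ has inertia $(p,0,n-p)$ on~$\Omega$, and $V:=\zeta^\T\cP(w)\zeta$ satisfies
\begin{equation}\label{eq:NLgoal}
\dot V+2\lambda_rV\le-\sigma|\zeta|^2.
\end{equation}
\item[(ii)] The set $\Omega_\e:=\{w\in\Omega:q\le\mu\e^2\}$ is forward invariant, and every solution enters it within time $O(\e\log(1/\e))$. For solutions in~$\Omega_\e$, Eq.~\eqref{eq:NLgoal} also holds for $V:=\zeta^\T\cP\zeta$, with the constant matrix $\cP=\diag(P_r,P_f)$.
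\end{enumerate}
\end{Theorem}

\begin{proof}
Put $U:=u^\T P_ru$, $W:=v^\T P_fv$, and
\[
\rho:=(|v|^2+|y|^2|u|^2)^{1/2}.
\]
The quantity $\rho$ will play the role of $|y|$ in~\eqref{eq:key}. Note that $y=O(1)$ and $w-\tilde w=O(|u|+|v|)$.

Let $f_0(x):=f(x,h(x))$. Let $\bar B(w)$ and $\bar D(w)$ be the means of $B$ and $D$ over the segment from $(x,h(x))$ to~$w$. They are Lipschitz on~$\Omega$, and
\[
f(w)=f_0(x)+\bar B(w)y,\qquad g(w)=\bar D(w)y.
\]
Every mean of values of $D$ satisfies~\eqref{eq:fast}. Since $f_0'(x)=A_0(x,h(x))$, every mean of values of $f_0'$ satisfies~\eqref{eq:slow}.

We first estimate $\dot U$, $\dot q$ and $\dot W$. We have
\[
\dot u=f_0(x)-f_0(\tilde x)+\bar B(\tilde w)v+(\bar B(w)-\bar B(\tilde w))y,
\]
and the last two terms are $O(\rho)$. Hence $\dot u=O(|u|+\rho)$ and
\begin{equation}\label{eq:U}
\dot U+2\lambda_rU\le-\sigma_r|u|^2+K|u|\rho.
\end{equation}
From $\dot y=\e^{-1}g(w)-h'(x)f(w)$ we get
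\begin{equation}\label{eq:q}
\dot q\le-\e^{-1}\sigma_f|y|^2+K|y|.
\end{equation}
As $h'f$ is Lipschitz, we also get $\dot W\le\e^{-1}\Gamma+K|v|(|u|+|v|)$, where $\Gamma:=2v^\T P_f(g(w)-g(\tilde w))$. Let $\hat D$ be the mean of~$D$ over the segment from $\tilde w$ to~$w$. Then
\begin{align*}
g(w)-g(\tilde w)&=\bar D(\tilde w)v+(\bar D(w)-\bar D(\tilde w))y,\\
g(w)-g(\tilde w)&=\hat Dv+O(|u|),
\end{align*}
where the second line uses $z-\tilde z=v+O(|u|)$. Accordingly, for some constant $K_0>0$,
\[
\Gamma\le-\sigma_f|v|^2+K_0|v|\min\{|y|(|u|+|v|),\,|u|\}.
\]
Use the first entry of the minimum if $K_0|y|\le\sigma_f/2$, and the second otherwise. In both cases $\Gamma\le-\frac{\sigma_f}2|v|^2+K|y||u||v|$. Completing the square gives a constant $K_1>0$ such that
\begin{equation}\label{eq:W}
\dot W\le\frac1\e\Big(K_1|y|^2|u|^2-\frac{\sigma_f}4|v|^2\Big)+K|v|(|u|+|v|).
\end{equation}

(i) Let $m:=K_1/\sigma_f+1/4$ and $Z:=W+mq|u|^2$. Note that $|y||u|\le\rho$, $q|u|=O(\rho)$ and $Z=O(\rho^2)$. Thus~\eqref{eq:q} and~\eqref{eq:W} give
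\[
\dot Z+2\lambda_rZ\le-\frac{\sigma_f}{4\e}\rho^2+K\rho(|u|+\rho).
\]
Choose $\gamma>0$ such that $\gamma mq\|P_r^{-1}\|<1$ on~$\Omega$, and let $\kappa:=\gamma m$. Then $P_r+\kappa qI$ has the inertia of~$P_r$, and $V=U+\gamma Z$. By~\eqref{eq:U},
\[
\dot V+2\lambda_rV\le-\sigma_r|u|^2+K|u|\rho-\Big(\frac{\gamma\sigma_f}{4\e}-K\Big)\rho^2.
\]
This has the form~\eqref{eq:key}. Since $\rho\ge|v|$, Eq.~\eqref{eq:NLgoal} follows for small~$\e$ as before.

(ii) Let $c:=\sigma_f/(4\|P_f\|)$. Completing the square in~\eqref{eq:q} gives $\dot q\le-2cq/\e+K_2\e$ for some constant $K_2>0$. With $\mu:=K_2/c$, we have $\dot q\le-cq/\e$ whenever $q\ge\mu\e^2$. This proves the invariance and the bound on the entry time. In~$\Omega_\e$ we have $y=O(\e)$, so $\rho\le|v|+K\e|u|$. By~\eqref{eq:U} and~\eqref{eq:W}, $V=U+W$ satisfies
\begin{align*}
\dot V+2\lambda_rV\le{}&-(\sigma_r-K\e)|u|^2+K|u||v|\\
&-\Big(\frac{\sigma_f}{4\e}-K\Big)|v|^2,
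\end{align*}
and~\eqref{eq:NLgoal} again follows for small~$\e$.
\end{proof}

The set $\Omega_\e$ in~(ii) cannot in general be replaced by~$\Omega$. Take $\dot x=-x$, $\e\dot z=-(2+x)z$ on $[-1,1]^2$, with $h=0$, $P_r=P_f=1$ and $\lambda_r=\lambda_f=0$. At $w=(-1,1)$ and $\tilde w=(1,1/2)$, the derivative of $\zeta^\T\cP\zeta$ is $1/(2\e)-8$, which is positive for small~$\e$.

We end by evaluating the bound~\eqref{eq:estar} for the mechanical system in~\cite[Ex.~11]{OLM}, which is based on a model from~\cite{FS}.

\begin{Example}
Let $\varphi:\R\to\R$ be $C^1$ with $-5\le\varphi'\le2$, and consider
\[
\dot x_1=x_2,\quad\dot x_2=\varphi(x_1)-5z,\quad\e\dot z=x_2-z.
\]
The difference of two solutions satisfies~\eqref{eq:sys} with $D=-1$ and
\[
A_0=\begin{bmatrix}0&1\\s&-5\end{bmatrix},\quad
B=\begin{bmatrix}0\\-5\end{bmatrix},\quad
L_0=\begin{bmatrix}0&-1\end{bmatrix},
\]
where $s=s(t)\in[-5,2]$ is a mean of~$\varphi'$. Here $L_0$ is constant, so Corollary~\ref{cor:LTI} applies on all of~$\R^3$. Take $\lambda_r=2$ and $P_r=\left[\begin{smallmatrix}-3&1\\1&2\end{smallmatrix}\right]$, which has inertia $(1,0,1)$. Then
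\[
P_rA_0+A_0^\T P_r+4P_r=\begin{bmatrix}2s-12&2s-4\\2s-4&-10\end{bmatrix}\preceq-\tfrac34I,
\]
as one checks at $s=-5$ and $s=2$. With $P_f=1$, $\lambda_f=0$ and $\sigma_f=2$, we find $b=7$ and $a^2\le\max_s\,((s+5)^2+25)=74$. For $\sigma=1/4$, Eq.~\eqref{eq:estar} gives $\e^*\ge8/649>0.012$. Hence, for all $\e\in(0,0.012]$, the system is strongly monotone w.r.t.\ the rank~$1$ cone
\[
-3x_1^2+2x_1x_2+2x_2^2+(z-x_2)^2\le0.
\]
This range includes the value $\e=0.01$ simulated in~\cite{OLM}.
\end{Example}

\section{Conclusion}\label{sec:conc}
Under Assumption~\ref{ass:LTV} and~\eqref{eq:hyp}, $p$-dominance of a singularly perturbed LTV system follows from the computation that is classically used for stability. The slow and fast variables need not be separated: it is enough that their coupling stays bounded as $\e\to0$, and subtracting the quasi-steady state achieves this. The same argument handles nonlinear systems under Assumption~\ref{ass:NL}, at the cost of one additional term in the storage function during the initial transient.

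The bound~\eqref{eq:estar} is only sufficient, and it changes when $P_f$ is rescaled. It would be useful to know how close it comes to the true threshold once $P_r$ and $P_f$ are optimized.

\end{document}
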